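\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{algorithm, algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Convergence Proof for Convex Optimization\\ with an Interpolation-based Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cheap way to enforce a convex constraint in a differentiable model is to interpolate each infeasible point with a strictly feasible one. Akrour, Atamna and Peters proved that gradient descent through this projection minimizes a linear objective at rate $\mathcal{O}(1/\sqrt K)$, although the composed function need not be convex. We give a short, self-contained proof of their theorem, with the same algorithm, assumptions and constant. A single scalar identity shows that each iteration is a subgradient step on a convex penalized objective, and that the penalized value of the iterate is exactly the objective value of its projection. The theorem then follows from a telescoping sum. The same argument covers non-differentiable constraints, and a variant of it sharpens the bound.
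\end{abstract}

\section{Introduction}
Learning architectures often need to keep the output of a layer inside a convex set $\cC=\{x: h(x)\le 0\}$. The Euclidean projection does so at the price of a convex program per input. \citet{akrour2021} proposed instead a closed-form map $g$ that pulls an infeasible input towards a strictly feasible point. Their main result (Thm.~4.2, in the numbering of the arXiv version) bounds the error of gradient descent on $f\circ g$ for a linear objective $f$.

Their proof, the only one we know of, works with the gradient of $f\circ g$ directly. It computes the Jacobian of $g$ and establishes a sign condition by an induction with two cases. It then expands the distance to the optimum separately for feasible and infeasible iterates, regroups the cross terms until one of them can be discarded, and merges the two resulting recursions.

We replace these computations by one identity. Write $h_+=\max(h,0)$. After a normalization, the function $F=f\circ g$ satisfies
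\[
(1+h_+)\,F=f .
\]
Let $x_k$ be the current iterate and $\lambda_k=-F(x_k)$. \emph{Differentiating} the identity shows that the algorithm takes a subgradient step, with constant step-size, on the penalized objective $f+\lambda_k h_+$. \emph{Evaluating} it shows that this objective equals $F(x_k)$ at $x_k$. The identity also reduces the sign condition $\lambda_k\ge0$ to one line. Since the penalty vanishes at the optimum, the error of each iterate, feasible or not, is then bounded by the subgradient inequality.

The tools behind this argument are known. Trading a ratio for a weighted difference of its numerator and denominator is the device of \citet{dinkelbach1967}. The final telescoping sum is the usual analysis of subgradient descent \citep{shor1985}, which allows the function to change at every step \citep{zinkevich2003}. Rescaling towards a strictly feasible point underlies the radial methods of \citet{renegar2016} and \citet{grimmer2018}. The closest work is that of \citet{mhammedi2022} in online learning, which builds on \citet{cutkosky2018} and \citet{cutkosky2020}. It bounds the regret of rescaled points through surrogate losses, each the sum of a linear function and a non-negative multiple of $(\gamma_\cC-1)_+$, where $\gamma_\cC$ is the gauge of $\cC$. For $h=\gamma_\cC-1$, our penalized objectives have exactly this form. \citet{lu2023} use the same penalty with a fixed weight. Those works design their algorithms around the surrogate. Our observation is that the algorithm of \citet{akrour2021} already descends such a surrogate, for an arbitrary convex $h$. No result of these papers is assumed below.

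\section{Preliminaries}
\label{sec:prelim}
Let $f(x)=c^Tx$, and let $h:\RR^d\to\RR$ be convex and differentiable. The problem is
\begin{equation}
\min_{x\in\cC} f(x),\qquad \cC=\{x\in\RR^d: h(x)\le 0\}.
\tag{P}\label{eq:pbm}
\end{equation}
Given a point $x_0$ with $h(x_0)<0$, the interpolation-based projection is
\[
g(x)=\begin{cases}
x & \text{if } h(x)\le 0,\\[2pt]
x_0+\dfrac{h(x_0)}{h(x_0)-h(x)}\,(x-x_0) & \text{otherwise.}
\end{cases}
\]
All norms are Euclidean. Recall that $v$ is a subgradient of a function $\ell$ at $x$ if $\ell(x)-\ell(y)\le v^T(x-y)$ for all $y$.

\section{Interpolation-based projection and penalized descent}
\label{sec:alg}

\begin{algorithm}[ht]
\caption{The optimizer of \citet{akrour2021}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, $h$, $x_0$, the constants $L,H,R$ of Sec.~\ref{sec:conv}, and a number of iterations $K\ge1$.
\STATE Set $H_0=H/\abs{h(x_0)}$ and $\beta=\frac{R}{L(1+H_0R)\sqrt K}$, then replace $h$ by $h/\abs{h(x_0)}$.
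\FOR{$k=0,\dots,K-1$}
\STATE $x_{k+1}=\begin{cases}x_k-\beta\,\nabla f(x_k)&\text{if } h(x_k)\le0,\\ x_k-\beta\,\abs{h(x_0)-h(x_k)}\,\nabla(f\circ g)(x_k)&\text{otherwise.}\end{cases}$
\ENDFOR
\STATE \textbf{return} $\bar x=\frac1K\sum_{k=0}^{K-1}g(x_k)$
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} begins by rescaling $h$, which changes neither $\cC$ nor $g$. Moving the origin to $x_0$ changes $f$ only by a constant, which affects neither the steps nor the error. We therefore take $x_0=0$ and $h(0)=-1$ in all proofs. The two branches of $g$ then become one,
\begin{equation}
g(x)=\frac{x}{1+h_+(x)}.
\label{eq:g}
\end{equation}

\begin{proposition}
\label{prop:feas}
$g(x)\in\cC$ for every $x\in\RR^d$.
\end{proposition}
\begin{proof}
Convexity of $h$ between $0$ and $x$ gives $h(g(x))\le \dfrac{h(x)-h_+(x)}{1+h_+(x)}\le 0$.
\end{proof}

Applying the linear function $f$ to Eq.~\eqref{eq:g} gives, for $F=f\circ g$,
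\begin{equation}
\bigl(1+h_+(x)\bigr)\,F(x)=f(x).
\label{eq:id}
\end{equation}
On the open set $\{h>0\}$, the product rule turns this into $(1+h)\nabla F=c-F\,\nabla h$. The left-hand side is the vector that Alg.~\ref{alg} multiplies by $\beta$ at an infeasible iterate. Hence every iteration reads
\begin{equation}
x_{k+1}=x_k-\beta v_k,\qquad v_k=c+\lambda_k s_k,\qquad \lambda_k=-F(x_k),
\label{eq:update}
\end{equation}
where $s_k=0$ if $h(x_k)\le0$ and $s_k=\nabla h(x_k)$ otherwise. Note that $s_k$ is a subgradient of $h_+=\max(h,0)$ at $x_k$, being the gradient of a convex function that attains the maximum there.

\section{Convergence analysis}
\label{sec:conv}
The assumptions are those of \citet{akrour2021}. They concern the problem before rescaling, so the rescaled $h$ is $H_0$-Lipschitz and $\norm{s_k}\le H_0$.
\begin{enumerate}[leftmargin=1cm, label=\textbf{A\arabic*.}, ref=A\arabic*]
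\item The objective is $f(x)=c^Tx$, with $\norm{c}\le L$ for some $L>0$.\label{ass:lin}
\item The function $h$ is convex, differentiable and $H$-Lipschitz on $\RR^d$.\label{ass:conv}
\item The starting point satisfies $h(x_0)<0$.\label{ass:feas}
\item Problem \eqref{eq:pbm} has a minimizer $x^*$ with $\norm{x_0-x^*}\le R$.\label{ass:dom}
\end{enumerate}
If $R=0$, every iterate equals $x^*$, so we suppose $R>0$. We first check that the penalty weights have the right sign.

\begin{lemma}
\label{lem:sign}
Under \ref{ass:lin}--\ref{ass:feas}, if $\beta LH_0\le1$, then $\lambda_k\ge0$ for all $k$.
\end{lemma}
\begin{proof}
We have $\lambda_0=0$. If $\lambda_k\ge0$, then $f(x_k)\le-\lambda_k$ by Eq.~\eqref{eq:id}, so
\[
f(x_{k+1})=f(x_k)-\beta\norm{c}^2-\beta\lambda_k\,c^Ts_k\le-\lambda_k+\beta LH_0\,\lambda_k\le0 .
\]
By Eq.~\eqref{eq:id} again, $\lambda_{k+1}\ge0$.
\end{proof}

\begin{theorem}[Akrour, Atamna and Peters]
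\label{thm}
Under \ref{ass:lin}--\ref{ass:dom} and for every $K\ge1$, the output of Alg.~\ref{alg} satisfies
\[
f(\bar x)-f(x^*)\le\frac{RL(1+H_0R)}{\sqrt K}.
\]
\end{theorem}
\begin{proof}
Let $G=L(1+H_0R)$, so that $\beta=R/(G\sqrt K)$ and $\beta LH_0\le1$. Lem.~\ref{lem:sign} and the feasibility of $g(x_k)$ give $0\le\lambda_k\le-f(x^*)\le LR$. Hence $\norm{v_k}\le G$.

Since $\lambda_k\geq0$, the vector $v_k$ is a subgradient of $f+\lambda_kh_+$ at $x_k$. This function equals $F(x_k)$ at $x_k$, by Eq.~\eqref{eq:id}, and it equals $f(x^*)$ at $x^*$. Therefore
\begin{equation}
F(x_k)-f(x^*)\;\le\; v_k^T(x_k-x^*)\;=\;\frac{\norm{x_k-x^*}^2-\norm{x_{k+1}-x^*}^2}{2\beta}+\frac\beta2\norm{v_k}^2 .
\label{eq:step}
\end{equation}
Average over $k=0,\dots,K-1$. The values $F(x_k)$ average to $f(\bar x)$ and the distances telescope, so
\[
f(\bar x)-f(x^*)\le\frac{R^2}{2\beta K}+\frac{\beta G^2}{2}=\frac{RG}{\sqrt K}.\qedhere
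\]
\end{proof}

The original statement requires $K\ge H_0^2R^2/(1+H_0R)^2$. This threshold is smaller than $1$, so the two statements are the same. Our proof keeps two ingredients of the original, the sign condition (their Lem.~4.1) and the telescoping of distances. It needs no Jacobian and no case distinction after Eq.~\eqref{eq:update}. The estimate of the cross terms, which is the core of the original proof, is replaced by the definition of a subgradient.

The proof of the theorem is complete at this point. The next two subsections record what else the argument gives.

\subsection{Non-smooth constraints and non-linear objectives}
From Eq.~\eqref{eq:update} on, we only used that $s_k$ is a subgradient of $h_+$ at $x_k$ with norm at most $H_0$. Thm.~\ref{thm} thus holds for any convex $H$-Lipschitz $h$ when $\nabla h(x_k)$ is replaced by a subgradient. Taking $h=\max_i h_i$ handles several constraints. This recovers the corresponding extensions in Sec.~4.1 of \citet{akrour2021}.

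For a convex $L$-Lipschitz objective $f$, the same bound holds for a modified algorithm, in which the weight is forced to be non-negative as in \citet{cutkosky2020} and \citet{mhammedi2022}. Let $c_k$ be a subgradient of $f$ at $g(x_k)$, and run Eq.~\eqref{eq:update} with
\[
v_k=c_k+\lambda_ks_k,\qquad \lambda_k=\max\bigl(0,-c_k^Tg(x_k)\bigr).
\]
Since $-c_k^Tg(x_k)\le f(0)-f(g(x_k))\le f(0)-f(x^*)\le LR$, we still have $\norm{v_k}\le G$. Since $g(x_k)=x_k-h_+(x_k)\,g(x_k)$ by Eq.~\eqref{eq:g}, we also have
\[
F(x_k)-f(x^*)\le c_k^T\bigl(g(x_k)-x^*\bigr)\le c_k^T(x_k-x^*)+\lambda_kh_+(x_k)\le v_k^T(x_k-x^*).
\]
This is Eq.~\eqref{eq:step}, and we conclude as before, using Jensen's inequality for $f(\bar x)$.

\subsection{A sharper bound}
We return to a linear objective and the unmodified algorithm. Every step contains the same displacement $-\beta c$. Measuring distances to $x^*-\beta c$ exploits this and reduces the term $RL/\sqrt K$ of Thm.~\ref{thm} to $RL/K$.

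\begin{proposition}
Under \ref{ass:lin}--\ref{ass:dom} and for every $K\ge1$, the output of Alg.~\ref{alg} satisfies
\[
f(\bar x)-f(x^*)\le\frac{RL}{K}+\frac{R^2LH_0}{\sqrt K}.
\]
\end{proposition}
\begin{proof}
We may suppose $c\ne0$. Then $x^*$ is not interior to $\cC$, so $1=h(x^*)-h(0)\le H_0R$. Let $z_k=x_k-x^*+\beta c$. By Eq.~\eqref{eq:update}, $z_{k+1}=x_k-x^*-\beta\lambda_ks_k$, and in particular $z_1=-x^*$. Expanding both squares gives
\[
v_k^T(x_k-x^*)=\frac{\norm{z_k}^2-\norm{z_{k+1}}^2}{2\beta}+\frac\beta2\bigl(\lambda_k^2\norm{s_k}^2-\norm{c}^2\bigr).
\]
Since $0\le\lambda_k\le-f(x^*)\le\norm{c}R$ and $H_0R\ge1$, the last bracket is at most $L^2(H_0^2R^2-1)$. Use this in the inequality of Eq.~\eqref{eq:step} for $k\ge1$, and use $F(x_0)-f(x^*)\le RL$ for $k=0$. Averaging yields
\[
f(\bar x)-f(x^*)\le\frac{RL}{K}+\frac{R^2}{2\beta K}+\frac{\beta L^2(H_0^2R^2-1)}{2}
=\frac{RL}{K}+\frac{RL}{2\sqrt K}\bigl((H_0R+1)+(H_0R-1)\bigr).\qedhere
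\]
\end{proof}

\section{Conclusion}
For a linear objective, the optimizer of \citet{akrour2021} is subgradient descent on $f+\lambda_kh_+$. The weight $\lambda_k$ is the improvement of the projected iterate over the starting point. With this weight, the penalty equals the loss in objective value caused by projecting, and so the convergence theorem follows from the ordinary subgradient inequality.

\end{document}
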